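# A Compactness Proof of Global Convergence for a Limited Memory BFGS Algorithm in Non-Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the global convergence theorem of Shi, Yang, and Xiao for their limited memory BFGS algorithm with Armijo line search. If the initial level set of a continuously differentiable function is bounded and the gradient is Lipschitz continuous on it, then the algorithm either stops at a critical point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$, so that a subsequence of the iterates converges to a critical point. The proof normalizes the stored pairs and passes to a limit. It needs no trace, determinant, norm or angle estimate for the quasi-Newton matrices, and no mean value theorem. The original theorem also paraphrases its conclusion as convergence of the iterates. A smooth example in one variable shows that this is false for the whole sequence, so the passage to a subsequence is necessary.

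**Key words:** unconstrained optimization, limited memory BFGS method, Armijo line search, global convergence, compactness.

**AMS subject classifications:** 90C30, 65K05, 90C53

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and need not be convex. Write $g=\nabla f$ and $g_k=g(x_k)$. A quasi-Newton method for (1.1) takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k,$$

where $\alpha_k>0$ is a steplength and $B_k$ is built from the differences $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$, $i<k$.

The limited memory BFGS (L-BFGS) method of Nocedal [12] uses only the latest $m$ pairs. Liu and Nocedal [8] proved its convergence for uniformly convex functions. For non-convex functions, Li and Fukushima [7] modified the secant equation of the BFGS method, and Xiao, Li, and Wei [15] combined this modification with limited memory and a Wolfe line search. Shi, Yang, and Xiao [14] replaced the Wolfe search by Armijo backtracking. Their main result, [14, Theorem 3.1], is the subject of this paper.

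The convergence proofs known to us all estimate the matrices $B_k$. The argument of [8] bounds the trace from above and the determinant from below, and a recent analysis by Li [6] uses a trace-determinant potential. The proof in [14] starts from an angle estimate, for which it refers to [8, 15], and then treats accepted and rejected initial steps separately. The simplest earlier route we know bounds $\|B_k\|$ and $\|B_k^{-1}\|$ through two recurrences, one for the direct update and one for the inverse update; see Gower, Goldfarb, and Richtárik [5] and Mannel, Aggrawal, and Modersitzki [10, Lemma 4.1]. Mannel [9, Theorem 4.10] then handles backtracking by applying the mean value theorem to the last rejected step. These papers treat other variants of L-BFGS, but their arguments adapt to the algorithm of [14].

The purpose of this paper is to show that these estimates are unnecessary. A BFGS update is unchanged when both vectors of a pair are divided by $\|s_i\|$. If the gradients stay away from zero, the normalized pairs lie in a compact set. Since only $m$ pairs are stored, the matrices $B_k$ converge along a subsequence to a positive definite matrix. One fixed trial step then passes the Armijo test infinitely often and lowers $f$ by a fixed amount each time, which is impossible.

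The scale invariance of the update is well known, and the use of continuity in the Armijo test is a classical device in the tradition of Zangwill [16] and Polak [13]. Our contribution is to apply compactness to the stored pairs themselves. We have not seen this used in place of the matrix estimates.

One point about the statement needs care. Theorem 3.1 of [14] asserts that $\liminf_{k\to\infty}\|g_k\|=0$, and rephrases this as the existence of a critical point $x^*$ with $\{x_k\}\to x^*$. The proof there addresses only the first assertion. We prove that assertion in full, and the second along a subsequence. For the whole sequence the second assertion is false, as we show by an example.

Section 2 records two elementary facts. Section 3 states the algorithm, proves the theorem, and applies it to the eigenvalue problem. Section 4 contains the example, which the proof does not use, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal S$ is the set of symmetric positive definite $n\times n$ matrices.

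## 2. Preliminaries

The two standard facts below are already needed to see that the algorithm is well defined. For $B\in\mathcal S$ and $s^\top y>0$, the BFGS update is

$$U(B,s,y)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}. \tag{2.1}$$

**Lemma 2.1.** *On the set where $B\in\mathcal S$ and $s^\top y>0$, the map $U$ is continuous, takes values in $\mathcal S$, and satisfies $U(B,\tau s,\tau y)=U(B,s,y)$ for all $\tau>0$.*

*Proof.* Both denominators are positive, so continuity, symmetry and scale invariance can be read off (2.1). For $z\ne0$,

$$z^\top U(B,s,y)z=\Big[z^\top Bz-\frac{(z^\top Bs)^2}{s^\top Bs}\Big]+\frac{(y^\top z)^2}{s^\top y}.$$

By the Cauchy–Schwarz inequality, the bracket is nonnegative and vanishes only if $z$ is a multiple of $s$. In that case the last term is positive. □

Next, if $0<\delta<1$ and $g(x)^\top d<0$, then

$$f(x+\alpha d)<f(x)+\delta\alpha\, g(x)^\top d\quad\text{for all sufficiently small }\alpha>0, \tag{2.2}$$

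because $[f(x+\alpha d)-f(x)]/\alpha\to g(x)^\top d<\delta g(x)^\top d$ as $\alpha\downarrow0$.

## 3. Algorithm and its convergence

### 3.1. Review of the modified secant equation

Fix $\bar C>0$ and $\mu\ge0$. Following Li and Fukushima [7], replace $y_k$ by

$$\widehat y_k=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^\top y_k}{\|s_k\|^2},\,0\Big\}. \tag{3.1}$$

The maximum cancels any negative value of $s_k^\top y_k$, so

$$s_k^\top\widehat y_k\ge\bar C\|g_k\|^\mu\|s_k\|^2. \tag{3.2}$$

### 3.2. Algorithm

The following is Algorithm 3.1 of [14].

**Algorithm 3.1.**

**Step 0.** Choose $x_0\in\mathbb R^n$, $B_0\in\mathcal S$, an integer $m\ge1$, and constants $\delta,\rho\in(0,1)$ and $\tilde\alpha>0$. Set $k:=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Set $d_k=-B_k^{-1}g_k$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{\tilde\alpha,\tilde\alpha\rho,\tilde\alpha\rho^2,\dots\}$ such that

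$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha\, g_k^\top d_k. \tag{3.3}$$

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 5.** Obtain $B_{k+1}$ from $B_0$ by successive updates (2.1) with the pairs $(s_i,\widehat y_i)$, $i=\max\{0,k-m+1\},\dots,k$.

**Step 6.** Increase $k$ by one and return to Step 1.

If $B_k\in\mathcal S$ and $g_k\neq0$, then $g_k^\top d_k<0$, so $\alpha_k$ exists by (2.2) and $s_k\ne0$. Then (3.2) and Lemma 2.1 give $B_{k+1}\in\mathcal S$. By induction, the algorithm is well defined and $f(x_k)$ is decreasing.

### 3.3. Global convergence

We make two assumptions.

**Assumption 3.1.** *The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.*

**Assumption 3.2.** *There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.*

Both follow from the assumptions of [14], where the Lipschitz condition is imposed on a neighborhood of $\mathcal L$.

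**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. Then Algorithm 3.1 either stops at a critical point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.4}$$

*In the latter case, a subsequence of $\{x_k\}$ converges to a critical point.*

*Proof.* Suppose the algorithm does not stop. The iterates lie in the compact set $\mathcal L$ and $f(x_k)$ decreases, so

$$f(x_k)-f(x_{k+1})\to0. \tag{3.5}$$

If (3.4) fails, there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Put $(u_k,v_k)=(s_k,\widehat y_k)/\|s_k\|$. From $\|y_k\|\le L\|s_k\|$, (3.1) and (3.2),

$$\|u_k\|=1,\qquad \|v_k\|\le2L+\bar C\max_{x\in\mathcal L}\|g(x)\|^\mu,\qquad u_k^\top v_k\ge\bar C\epsilon^\mu .$$

Hence the tuple

$$(x_k,\ u_{k-m},v_{k-m},\ \dots,\ u_{k-1},v_{k-1})$$

converges along some infinite set $K$ of indices $k\ge m$, and each of the $m$ limit pairs has a positive inner product. By scale invariance, $B_k$ results from updating $B_0$ with the $m$ pairs in this tuple. Applying Lemma 2.1 $m$ times gives $B_k\to\bar B\in\mathcal S$ along $K$. Thus, along $K$,

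$$x_k\to\bar x,\qquad g_k\to\bar g=g(\bar x)\ne0,\qquad d_k\to\bar d=-\bar B^{-1}\bar g,$$

and $\bar g^\top\bar d<0$.

By (2.2), we can fix a trial step $\bar\alpha=\tilde\alpha\rho^j$ with

$$f(\bar x+\bar\alpha\bar d)<f(\bar x)+\delta\bar\alpha\,\bar g^\top\bar d.$$

This inequality is strict, so by continuity $\bar\alpha$ satisfies (3.3) for all large $k\in K$. For these $k$, Step 3 gives $\alpha_k\ge\bar\alpha$, and therefore

$$f(x_k)-f(x_{k+1})\ \ge\ -\delta\bar\alpha\,g_k^\top d_k\ \longrightarrow\ -\delta\bar\alpha\,\bar g^\top\bar d\ >0 .$$

This contradicts (3.5) and proves (3.4).

Finally, a subsequence along which $g_k\to0$ has a cluster point in $\mathcal L$, and that point is critical because $g$ is continuous. □

**Remark 3.1.** The proof needs the bound $\|g_i\|\ge\epsilon$ only for $k-m\le i\le k$, and only for infinitely many $k$. It therefore gives the stronger conclusion

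$$\lim_{k\to\infty}\ \min_{k-m\le i\le k}\|g_i\|=0 .$$

When $\mu=0$, the bound is needed only for $i=k$, and we obtain $\|g_k\|\to0$.

**Remark 3.2.** Formula (2.1) enters only through the three properties in Lemma 2.1. The theorem thus holds, with the same proof, for every update having those properties.

### 3.4. Application to eigenvalues

For $A\in\mathcal S$, the algorithm is applied in [14] to Auchmuty's function [2],

$$f(x)=\tfrac14\|x\|^4-\tfrac12x^\top Ax. \tag{3.6}$$

This is a coercive polynomial, so both assumptions hold.

**Corollary 3.1.** *Let $f$ be given by (3.6) with $A\in\mathcal S$, and let $f(x_0)<0$. Then Algorithm 3.1 either stops at an eigenvector of $A$, or has a subsequence converging to an eigenvector. In the latter case, $2\sqrt{-f(x_k)}$ increases to the corresponding eigenvalue.*

*Proof.* The critical point $x^*$ from Theorem 3.1 satisfies $Ax^*=\|x^*\|^2x^*$, and it is nonzero because $f(x^*)\le f(x_0)<0$. So $\lambda=\|x^*\|^2$ is an eigenvalue and $f(x^*)=-\lambda^2/4$. If the algorithm does not stop, the decreasing sequence $f(x_k)$ converges to this value. □

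The corollary does not assert that $\lambda$ is the largest eigenvalue.

## 4. An example with non-convergent iterates

Descent methods can fail to have a single limit even for smooth functions; see Absil, Mahony, and Andrews [1]. We show that this happens for Algorithm 3.1 itself. As in the BFGS counterexamples of Dai [3], Mascarenhas [11] and Diao [4], we prescribe the iterates first and then fit a function to them.

**Proposition 4.1.** *Let $n=1$, $B_0=\bar C=\mu=\tilde\alpha=1$ and $x_0=3/4$. There is a coercive $f\in C^\infty(\mathbb R)$ such that, for all $m\ge1$ and $\delta,\rho\in(0,1)$, the iterates of Algorithm 3.1 have both $1/2$ and $-1/2$ as cluster points. This function satisfies Assumptions 3.1 and 3.2, as well as those of [14].*

*Proof.* For $j\ge0$, define

$$a_j=4^{-j-1},\qquad p_j=a_j+a_{j+1},\qquad c_0=p_0,\qquad c_{j+1}=\frac{2p_{j+1}}{1-p_{j+1}}\,c_j .$$

Since $p_{j+1}=5\cdot4^{-j-3}$, we have $0<c_{j+1}\le3p_{j+1}c_j\le4^{-j-1}c_j$, and hence $c_j\le2^{-j^2}$. Prescribe points, values, slopes and radii as follows.

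| $k$ | $z_k$ | $\phi_k$ | $\gamma_k$ | $r_k$ |
|---|---|---|---|---|
| $2j$ | $(-1)^j(\frac12+a_j)$ | $3c_j$ | $(-1)^jc_j$ | $a_j/2$ |
| $2j+1$ | $(-1)^j(\frac12-a_{j+1})$ | $2c_j$ | $(-1)^jc_j$ | $a_{j+1}/2$ |

Because $a_{j+1}=a_j/4$, the intervals $[z_k-r_k,z_k+r_k]$ are pairwise disjoint, and they lie in $(-1,1)$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one near zero. Let $w$ be smooth, coercive, and zero on $[-1,1]$. Set

$$f(x)=w(x)+\sum_{k\ge0}\big[\phi_k+\gamma_k(x-z_k)\big]\,\chi\Big(\frac{x-z_k}{r_k}\Big).$$

For each fixed $q\ge0$, the $q$-th derivatives of terms $2j$ and $2j+1$ are $O(c_j4^{qj})$ uniformly in $x$, and these bounds are summable. So $f$ is smooth and coercive, with $f(z_k)=\phi_k$ and $f'(z_k)=\gamma_k$. In particular, $f$ is bounded below, its level sets are bounded, and $f'$ is Lipschitz continuous on bounded sets.

The prescribed steps are

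$$z_{2j+1}-z_{2j}=(-1)^{j+1}p_j,\qquad z_{2j+2}-z_{2j+1}=(-1)^{j+1}.$$

They have length at most one, and $\phi_k-\phi_{k+1}\ge|\gamma_k|$ because $c_{j+1}\le c_j/4$. Thus, whenever $x_k=z_k$ and $d_k=z_{k+1}-z_k$, the test (3.3) accepts $\alpha_k=1$.

In one variable, $U(B,s,y)=y/s$. For every $m$, it follows that

$$B_{k+1}=\max\{y_k/s_k,\,0\}+|g_k| .$$

Suppose $x_{2j}=z_{2j}$ and $B_{2j}=c_j/p_j$, as is true for $j=0$. Then $d_{2j}=(-1)^{j+1}p_j$, so $x_{2j+1}=z_{2j+1}$. Since $y_{2j}=0$, we get $B_{2j+1}=c_j$ and $d_{2j+1}=(-1)^{j+1}$, so $x_{2j+2}=z_{2j+2}$. Finally, $y_{2j+1}/s_{2j+1}=c_j+c_{j+1}$, which gives

$$B_{2j+2}=2c_j+c_{j+1}=c_{j+1}/p_{j+1}.$$

By induction, $x_k=z_k$ for all $k$. Hence $x_{4j}\to1/2$ and $x_{4j+2}\to-1/2$. □

## 5. Conclusions

For a bounded level set on which the gradient is Lipschitz continuous, the result $\liminf_{k\to\infty}\|g_k\|=0$ of [14] follows from one passage to a subsequence. The only properties of the BFGS update involved are continuity, scale invariance and preservation of positive definiteness. Under these assumptions, convergence of a subsequence to a critical point cannot be improved to convergence of the whole sequence. The argument is qualitative and finite dimensional, so explicit bounds such as those of [9, 10] remain useful for convergence rates and for problems in Hilbert space.
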